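# ESTIMATORS OF THE MODE WHICH FIND THEIR OWN KERNEL

Claude

*Autonomous unpublished manuscript*

Suppose that a density $f$ has a Lipschitz derivative and a unique quadratic peak, at which its symmetrized curvature satisfies a Hölder condition. Two estimators of the mode are given which fit the kernel to the data. Assume that some symmetric kernel with a bounded, rapidly decreasing derivative and some bandwidth $a_n\propto n^{-\alpha}$, $0<\alpha<\frac15$, give an error $O_P(n^{-\gamma})$ at $f$. The first estimator is given the bandwidth, and has the same rate provided the bias does not dominate. The second is given neither kernel nor bandwidth, and has the rate $(\log\log n/n)^\gamma$ up to a factor which may grow arbitrarily slowly. The iterated logarithm cannot be reduced. With kernels supported in $[-1,1]$, the first estimator attains $(na_n^3)^{-1/2}$ within a factor $\log^2n$ whenever any estimator attains it uniformly over a class of densities no harder than $f$. Symmetry is essential: for every estimator and every $\eta>0$ there is a density at which the estimator fails to attain $n^{-1/5-\eta}$, although an asymmetric kernel attains $n^{-1/2+\eta}$.

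*Key words and phrases.* Location of the maximum, choice of kernel, oracle inequality, scale mixture.

## 1. Introduction

The mode $\theta$ of a density $f$ is commonly estimated from a sample $X_1,\dots,X_n$ by a point $\theta_n$ which maximizes

$$f_n(t)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big).\tag{1.1}$$

This estimator is due to Parzen (1962); Chernoff (1964) treated the uniform kernel. Eddy (1980) showed that the kernel $K$ governs the rate of convergence.

**THEOREM 1.1 (Eddy).** *Let $p\ge2$, and let $f$ have $p+2$ bounded derivatives and a unique mode with $f''(\theta)\ne0$. Let $K$ be bounded and absolutely continuous with bounded derivative, with $\int K=1$, moments of orders $1,\dots,p-1$ equal to zero, and $\int|x^{p+1}K|$ and $\int(1+|x|)K'^2$ finite. If $na_n^5\to\infty$ and $na_n^{2p+3}$ has a finite limit, then $(na_n^3)^{1/2}(\theta_n-\theta)$ is asymptotically normal.*

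Eddy then looked for the best kernel supported in $[-1,1]$, and found that the search does not end. The kernel which is best for one bandwidth calls for a larger bandwidth, and this calls for another kernel. There is a second difficulty. Vanishing moments are the right requirement only when $f$ is smooth. At the two-piece normal density, for example, the leading bias is removed by making $\int|x|K(x)\,dx=0$. Other densities require other conditions, sometimes infinitely many, and these are not known in advance.

Later work has usually fixed a class of kernels or a scale of smoothness. Romano (1988) weakened the conditions for asymptotic normality. Granovsky and Müller (1991) and Yamasaki and Tanaka (2023) optimized over kernels with the fewest sign changes for a given order. Tsybakov (1990) found the minimax rates over Hölder classes, and Klemelä (2005) adapted to unknown smoothness at a logarithmic cost. Arias-Castro, Qiao and Zheng (2022) adapted to the order of the peak. When $f''$ jumps at the mode, these minimax theories promise only $n^{-1/5}$.

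The question studied here is whether one estimator can keep pace, at each density, with whichever kernel is best for that density. Section 2 shows that this is possible for symmetric kernels, under conditions (2.1)–(2.3) on $f$ and in Eddy's range of bandwidths. No expansion of $f$ is assumed, and the kernels are not confined to a parametric family. Section 3 compares the method with arbitrary estimators and shows that the answer is negative for asymmetric kernels. The results concern rates in probability, not constants or limit laws. Proofs are in Sections 4–6.

Several ideas are borrowed. Combining bandwidths to cancel bias of known form is the generalized jackknife of Schucany and Sommers (1977). The choice of bandwidth follows Lepski (1990). Comparing two estimators through a commuting product underlies the selection rule of Goldenshluger and Lepski (2008) and the fitted filters of Juditsky and Nemirovski (2009) and Ostrovskii et al. (2018). Those methods convolve in location, so their bounds involve the bias at neighboring points. The error of $\theta_n$ depends on the bias at $\theta$ alone, which can be far smaller. The convolution used below acts on the bandwidth and leaves the point fixed.

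## 2. Fitting the kernel

For $L\ge1$ and $0<\varepsilon\le1$, let $\mathcal F(L,\varepsilon)$ consist of the densities $f$ such that, for some $\theta$ and $c$,

$$|f'(x)-f'(x')|\le L|x-x'|,\tag{2.1}$$

$$f(\theta)-f(\theta+u)\ge\min(u^2,1)/L,\tag{2.2}$$

$$\Big|\frac{f'(\theta+u)-f'(\theta-u)}{2u}+c\Big|\le Lu^\varepsilon,\qquad u>0.\tag{2.3}$$

Then $2/L\le c\le L$, and $f$ and $f'$ are bounded in terms of $L$. Let $\mathcal F$ be the union of these classes. It contains the densities of Theorem 1.1. Condition (2.3) restricts only the part of $f$ which is even about $\theta$, whereas the bias of a symmetric kernel comes from the odd part.

Put $\sigma(a)=(na^3)^{-1/2}$ and

$$\beta_K(a)=\int K(x)f'(\theta-ax)\,dx,$$

so that $\beta_K(a_n)=Ef_n'(\theta)$. These two quantities determine what a kernel estimator can do.

**PROPOSITION 2.1.** *Let $f\in\mathcal F$, $a_n\to0$ and $na_n^5\to\infty$. Let $K$, not necessarily even, be integrable and absolutely continuous, with $\int K=1$ and $K'$ bounded and integrable. If $\theta_n-\theta=O_P(r_n)$, then*

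$$\sigma(a_n)+|\beta_K(a_n)|=O(r_n).$$

*The converse holds if $f''$ exists and is continuous near $\theta$.*

An even kernel is a signed scale mixture of uniform kernels, as in Khintchine's representation of unimodal laws:

$$K(x)=\int_{|x|}^\infty\frac{w(s)}{2s}\,ds,\qquad w(s)=-2sK'(s).$$

To measure the size of $w$, let $G(s)=s^{-3/2}(1-\log s)^{1/2}$ for $0<s\le1$. For $s>1$ take either

$$\text{(a)}\quad G(s)=s^{1+\log s},\qquad\text{or}\qquad\text{(b)}\quad G(s)=\infty,$$

with $0\cdot\infty=0$. The results of this section hold for both choices. A *weight* is a function $w$ on $(0,\infty)$ with

$$\int w=1,\qquad\|w\|=\int|w|G<\infty.$$

Call $K$ *regular* if it is even, satisfies the conditions of Proposition 2.1, and $-2sK'(s)$ is a weight. In case (a) the last requirement holds whenever $K'(x)=O(\exp(-|x|^\eta))$ for some $\eta>0$, so the normal kernel is included. In case (b) it says that $K$ vanishes outside $[-1,1]$, which is Eddy's restriction.

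Define $g(t,u)=[f(t+u)-f(t-u)]/(2u)$ and

$$\beta_w(h)=\int g(\theta,hs)w(s)\,ds,\qquad B(w,a)=\sup_{h>0}\frac{|\beta_w(h)|}{G(\max(1,h/a))}.\tag{2.4}$$

Integration by parts gives $\beta_w=\beta_K$ when $w$ is the weight of $K$. The envelope $B(w,a)$ is nondecreasing in $a$. In case (b) it equals $\sup_{h\le a}|\beta_w(h)|$.

The data enter through the derivative of (1.1) for the kernel $K_2(x)=\frac34(1-x^2)_+$:

$$y_t(h)=\frac3{2nh^3}\sum_{i=1}^n(X_i-t)\,1\{|X_i-t|<h\},\qquad h\ge n^{-1/2}.$$

For smaller $h$ put $y_t(h)=y_t(n^{-1/2})$. For a bounded measurable function $\phi$ on $(0,\infty)$ write

$$(w\circ\phi)(h)=\int\phi(hs)w(s)\,ds,\qquad|\phi|_a=\sup_{s>0}\frac{|\phi(as)|}{G(s)}.$$

Thus $w\circ y_t$ is an estimate of $f'(t)$, regarded as a function of the bandwidth. The estimators look for a point $t$ and a weight which make this estimate nearly zero at all small bandwidths simultaneously. The search is made near Chernoff's estimator $\tilde\theta_n$, the least $t$ for which $[t-n^{-1/5},t+n^{-1/5}]$ contains the most observations.

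First let a bandwidth $a=a_n$ be given. Let $\hat\theta_n$ be the least minimizer of

$$Q(t)=\inf_v\Big\{\|v\|+\frac{|v\circ y_t|_a}{\sigma(a)}\Big\}\tag{2.5}$$

among multiples $t$ of $1/n$ with $|t-\tilde\theta_n|\le(an^{-1/5})^{1/2}$. The infimum is over all weights, and for each $t$ it is a convex problem.

**THEOREM 2.2.** *Let $a=a_n\to0$ and $na^5\to\infty$, and let $N_n$ satisfy $N_n^2\{a^\varepsilon+(na^5)^{-1/10}\}\to0$. Then*

$$\hat\theta_n-\theta=O_P(N_n^2\sigma(a))$$

*uniformly over those $f\in\mathcal F(L,\varepsilon)$ for which some weight $w$, possibly depending on $n$ and $f$, satisfies*

$$\|w\|+B(w,a)/\sigma(a)\le N_n.\tag{2.6}$$

The bandwidth can also be left to the data. Put $\ell=\log\log n$, choose any $M=M_n\to\infty$ with $M\le\ell^{1/20}$, and let $\tau=M\ell^{1/2}$. Let $\mathcal A$ be the set of integer powers of $2$ in $[M^3n^{-1/5},e^{-M}]$. Consider pairs $(t,a)$ with $a\in\mathcal A$, $t$ a multiple of $1/n$, and $|t-\tilde\theta_n|\le Mn^{-1/5}$. Such a pair is *accepted* if some weight $v$ satisfies

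$$\|v\|<M,\qquad|v\circ y_t|_b<\tau\sigma(b)\quad\text{for all }b\in\mathcal A,\ b\le a.\tag{2.7}$$

Among accepted pairs with the largest $a$, let $\theta_n^*$ be the least $t$. If no pair is accepted put $\theta_n^*=\tilde\theta_n$.

**THEOREM 2.3.** *There is a constant $C=C(L)$ such that, with probability tending to one uniformly over $\mathcal F(L,\varepsilon)$,*

$$|\theta_n^*-\theta|\le CM\inf\big\{B(w,a)+\tau\sigma(a):\ \|w\|\le M^{1/2},\ 0<a\le e^{-M}\big\}.$$

Both proofs rest on the identity $v\circ(w\circ y_t)=w\circ(v\circ y_t)$. It forces the fitted weight $v$ to agree about the slope of $f$ with any good weight $w$. The identity holds for every sample, so the two weights need not be close, and no bound on the entropy of the class of kernels is needed. The details are in Section 4.

The theorems give a direct comparison with the actual error of a kernel estimator.

**COROLLARY 2.4.** *Let $f\in\mathcal F$ and $\gamma>0$. Suppose that $\theta_n-\theta=O_P(n^{-\gamma})$ for some regular kernel and some bandwidth $a_n=a_1n^{-\alpha}$ with $0<\alpha<\frac15$. Then*

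$$\theta_n^*-\theta=O_P\big(M^2(\log\log n/n)^\gamma\big).$$

*If $\gamma=(1-3\alpha)/2$, then $\hat\theta_n$, computed with the same bandwidth, satisfies $\hat\theta_n-\theta=O_P(n^{-\gamma})$.*

PROOF. Let $w$ be the weight of the kernel and put $p=\gamma/\alpha$. Proposition 2.1 gives $\gamma\le(1-3\alpha)/2$ and $\beta_w(a_n)=O(a_n^p)$. Since $g(\theta,u)=\frac12\int_{-1}^1f'(\theta+ux)\,dx$, the function $\beta_w$ is bounded and Lipschitz. Also $a_n-a_{n+1}=O(1/n)$. Hence $|\beta_w(h)|\le Ch^p$ for every $h>0$. As $G$ grows faster than any power, $B(w,a)=O(a^p)$. For the first assertion take $a=(\tau^2/n)^\alpha$ in Theorem 2.3. For the second take $N_n$ constant in Theorem 2.2. ∎

Thus the whole of Eddy's sequence of kernels is matched, to within the stated factor, by one estimator. A nearly parametric rate is also available at many densities which are not smooth.

**COROLLARY 2.5.** *Let $f\in\mathcal F$. Suppose that for every $p$, as $u\downarrow0$, $f(\theta+u)-f(\theta-u)$ is within $O(u^{p+1})$ of a finite linear combination of functions $u^z(\log u)^k$, with $\operatorname{Re}z>1$ and $k$ a nonnegative integer. Then $\theta_n^*-\theta=O_P(n^{-1/2+\eta})$ for every $\eta>0$.*

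PROOF. Fix $p$. In $L^2[\frac12,1]$ take the span of the real and imaginary parts of $s^{z-1}(\log s)^j$, $0\le j\le k$, for the pairs $(z,k)$ which occur. This span does not contain the constant $1$. The component of $1$ orthogonal to it, after normalization, is a weight with $\beta_w(h)=O(h^p)$. Apply Theorem 2.3 with $a=n^{-1/(2p+3)}$ and take $p$ large. ∎

The two-piece normal density with unequal scales is an example. There $\beta_K(a)/a$ tends to a nonzero multiple of $\int|x|K$. By Proposition 2.1, no nonnegative regular kernel attains even $n^{-1/5}$ in Eddy's range of bandwidths.

A finite expansion is not necessary. Suppose that $f\in\mathcal F$ and $g(\theta,u)=u^2\Phi(\log u)$ for small $u$, where $\Phi$ is any twice continuously differentiable function of period $T$. If $w_1(s)=3s^21\{s<1\}$, the weight proportional to $e^Tw_1(e^Ts)-e^{-2T}w_1(s)$ has zero bias at all small bandwidths. The conclusion of Corollary 2.5 follows, although neither $\Phi$ nor $T$ is known to the estimator.

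## 3. Optimality of the estimators

It is natural to ask whether a method unrelated to kernels could succeed where $\hat\theta_n$ fails. At a single density a constant is a perfect estimator, so some uniformity must be required. In case (b), call $\tilde f$ *no harder than $f$ at bandwidth $a$* if, for every weight $w$, the envelope $B(w,a)$ at $\tilde f$ is at most its value at $f$.

**THEOREM 3.1.** *There is a constant $L_0$ with the following property. Take case (b), let $f\in\mathcal F$, and let $a_n=a_1n^{-\alpha}$ with $0<\alpha<\frac15$. Let $\mathcal M_n$ consist of the members of $\mathcal F(L_0,1)$ which are no harder than $f$ at bandwidth $a_n$. Suppose that some estimator, which may depend on $f$, has error $O_P(\sigma(a_n))$ uniformly over $\mathcal M_n$. Then*

$$\hat\theta_n-\theta=O_P(\sigma(a_n)\log^2n),$$

*both at $f$ and uniformly over $\mathcal M_n$.*

By Corollary 2.4, ignorance of the kernel alone need cost nothing in rate. Ignorance of the bandwidth has a cost even when the kernel is known.

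**THEOREM 3.2.** *For every sequence of estimators $T_n$ there are $f\in\mathcal F$ and $\gamma\in(\frac15,\frac27)$ such that the kernel $K_2$ with bandwidth $n^{-(1-2\gamma)/3}$ gives $\theta_n-\theta=O_P(n^{-\gamma})$, while $T_n-\theta$ is not $o_P((\log\log n/n)^\gamma)$.*

The mechanism is familiar from adaptive testing (Spokoiny (1996)) and tail estimation (Carpentier and Kim (2015)). Whether the factor $M^2$ in Corollary 2.4 or the factor $\log^2n$ in Theorem 3.1 can be removed is not settled here.

Theorem 1.1 also allows asymmetric kernels. For these no analogue of Corollary 2.4 is possible.

**THEOREM 3.3.** *For every sequence of estimators $T_n$ and every $\eta>0$ there are $f\in\mathcal F$, a Lipschitz kernel supported in $[-1,1]$, and a bandwidth $n^{-\alpha}$ with $0<\alpha<\frac15$, such that $\theta_n-\theta=O_P(n^{-1/2+\eta})$, while $T_n-\theta$ is not $O_P(n^{-1/5-\eta})$.*

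## 4. Proofs for Section 2

The letter $C$ denotes constants whose values may change. In the proofs of Theorems 2.2 and 2.3 they depend only on $L$.

**Proof of Proposition 2.1.** Write $a=a_n$, $\sigma=\sigma(a)$ and $\beta=\beta_K(a)$. The summands of $f_n'(\theta)$ are bounded by $C/(na^2)=o(\sigma)$. By Lindeberg's theorem,

$$(f_n'(\theta)-\beta)/\sigma\to_D\mathcal N\Big(0,f(\theta)\int K'^2\Big).\tag{4.1}$$

If $|\theta_n-\theta|\le h$, the inequalities $f_n(\theta_n\pm h)\le f_n(\theta_n)$ imply

$$|f_n'(\theta)|\le Y(h)=\frac1h\int_{|t-\theta|\le2h}|f_n'(t)-f_n'(\theta)|\,dt.$$

Bounding the mean and variance of the difference in the integrand gives

$$EY(h)\le Ch+C\sigma\sup_{|z|\le2h/a}\|K'(\cdot+z)-K'\|_2.$$

The supremum is bounded, and tends to zero with $h/a$.

If $r_n/\sigma\to0$ along a subsequence, take $h=(r_n\sigma)^{1/2}$. Since $\sigma/a\to0$, this gives $f_n'(\theta)=o_P(\sigma)$ along the subsequence, contrary to (4.1). Hence $\sigma=O(r_n)$. Taking $h$ to be a large multiple of $r_n$ now gives $f_n'(\theta)=O_P(r_n)$, and (4.1) gives $\beta=O(r_n)$.

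For the converse let $Z=f_n-Ef_n$. Integration by parts gives $\sup|Z|=O_P(n^{-1/2}/a)$. Since $Ef_n\to f$ uniformly, $\theta_n$ is consistent by (2.2). Also $(Ef_n)''\to f''$ uniformly near $\theta$. On a fixed neighborhood, for large $n$,

$$Ef_n(\theta+u)-Ef_n(\theta)\le|\beta u|-cu^2/4.$$

Moreover

$$E\sup_{|u|\le h}|Z(\theta+u)-Z(\theta)|\le\int_{-h}^hE|Z'(\theta+u)|\,du\le Ch\sigma.$$

For $h\ge C|\beta|$, the probability that $\theta_n$ lies in the neighborhood and $h/2<|\theta_n-\theta|\le h$ is therefore at most $C\sigma/h$. Sum over $h=2^jA(\sigma+|\beta|)$, $j\ge1$, and let $A\to\infty$. ∎

Three lemmas prepare for the theorems.

**LEMMA 4.1.** *For weights $v,w$, a bounded measurable $\phi$, a number $\mu$ and $a>0$,*

$$|\mu|\le\|w\|\,|v\circ\phi|_a+\|v\|\,|w\circ\phi-\mu|_a.$$

PROOF. By Fubini's theorem and $\int v=1$,

$$\mu=\int w(s)(v\circ\phi)(as)\,ds-\int v(s)\{(w\circ\phi)(as)-\mu\}\,ds.\qquad∎$$

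Let $G_0(s)=G(s)$ for $s\le1$ and $G_0(s)=s$ for $s>1$. Then $\max(s,1/s)\le G_0(s)\le G(s)$. Also $G_0(rs)\le G_0(r)G_0(s)$, because $G_0$ is the maximum of the submultiplicative functions $s$ and $s^{-3/2}(1+\log^+(1/s))^{1/2}$. Define

$$\Lambda(a)=\sup_{|t-\theta|\le a}\ \sup_{s>0}\frac{|y_t(as)-Ey_t(as)|}{\sigma(a)G_0(s)}.$$

**LEMMA 4.2.** *Uniformly over $\mathcal F(L,\varepsilon)$, $\tilde\theta_n-\theta=O_P(n^{-1/5})$. For $n^{-1/5}\le a\le1$ and $\lambda\ge C$,*

$$P(\Lambda(a)>\lambda)\le Ce^{-\lambda^2/C}+C/n.\tag{4.2}$$

PROOF. Let $P_n$ be the empirical measure. For an interval $I$, let $W(I)$ be the supremum of $|P_n(J)-P(J)|$ over subintervals $J$. If $m$ observations fall in $I$, then

$$W(I)\le|m/n-P(I)|+2(m/n)D_m,$$

where $D_m$ is their Kolmogorov distance from the conditional law on $I$. Apply Bernstein's inequality to the first term. To the second apply, conditionally on $m$, the bound $P(D_m>z)\le Ce^{-2mz^2}$ of Dvoretzky, Kiefer and Wolfowitz (1956). This gives

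$$P(W(I)>x)\le C\exp\Big\{-\frac{nx^2}{8(P(I)+x)}\Big\}.\tag{4.3}$$

In particular $EW(I)\le C(|I|/n)^{1/2}$ when $|I|\ge1/n$.

Let $h=n^{-1/5}$, $u=\tilde\theta_n-\theta$ and $I(x)=[\theta-x,\theta+x]$. Since $P[t-h,t+h]=2hf(t)+O(h^3)$, condition (2.2) gives

$$h\min(u^2,1)\le Ch^3+CW(I(|u|+h)).$$

As $W(\mathbb R)=o_P(h)$, it follows that $|u|\le1$ with probability tending to one. Also $\sum_{j\ge0}2^{-j}W(I(2^jh))$ has expectation at most $C(h/n)^{1/2}=Ch^3$. Hence $u^2\le O_P(h^2)(1+|u|/h)$, so $u=O_P(h)$.

For (4.2) it suffices to consider $as\ge n^{-1/2}$, because $G_0$ decreases on $(0,1]$. For any $h\ge n^{-1/2}$, integration by parts gives

$$|y_t(h)-Ey_t(h)|\le3h^{-2}W([t-h,t+h]).$$

Let $2^{-j-1}<s\le2^{-j}$, $j\ge0$. Each interval $[t-as,t+as]$ lies in one of $C2^j$ fixed intervals $I$ of length $3\cdot2^{-j}a$. If the ratio defining $\Lambda(a)$ exceeds $\lambda$, one of these has $W(I)>\lambda\{(1+j)|I|/n\}^{1/2}/C$. By (4.3) the probability of this is at most

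$$C2^j\{e^{-\lambda^2(1+j)/C}+e^{-n^{1/4}/C}\}.$$

Only values with $2^j\le n^{1/2}$ occur.

If $2^{j-1}<s\le2^j$, $j\ge1$, one interval of length $2^{j+2}a$ suffices, and its $W$ must exceed $\lambda2^{3j}(a/n)^{1/2}/C$. The probability is at most $Ce^{-\lambda^22^j/C}+Ce^{-2^jn^{1/4}/C}$. Summing both families of bounds proves (4.2). ∎

**LEMMA 4.3.** *Let $n^{-1/5}\le a\le1$, let $v,w$ be weights, and put*

$$R(w,a)=B(w,a)+\|w\|\{\Lambda(a)+4L\}\sigma(a).$$

*If $t_0$ is a multiple of $1/n$ nearest to $\theta$, then*

$$|w\circ y_{t_0}|_a\le R(w,a).\tag{4.4}$$

*If $u=t-\theta$ and $|u|\le a$, then*

$$c|u|\le\|w\|\,|v\circ y_t|_a+\|v\|R(w,a)+L\|v\|\|w\|\,|u|\,(a^\varepsilon+|u|/a).\tag{4.5}$$

PROOF. The derivative of $g(t,h)$ in $t$ is $[f'(t+h)-f'(t-h)]/(2h)$. By (2.1) and (2.3) it differs from $-c$ by at most $Lh^\varepsilon+L|t-\theta|/h$. Therefore

$$|g(t,h)-g(\theta,h)+cu|\le L|u|h^\varepsilon+Lu^2/(2h).$$

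The weight of $K_2$ is $w_1(s)=3s^21\{s<1\}$, so $Ey_t(h)=(w_1\circ g(t,\cdot))(h)$ for $h\ge n^{-1/2}$. For smaller $h$ the two sides differ by at most $Ln^{-1/2}\le L\sigma(a)$, since $|g(t,h)-f'(t)|\le Lh/2$. Thus

$$y_t+cu=w_1\circ g(\theta,\cdot)+e,$$

where

$$|e(as)|\le\Delta G_0(s),\qquad\Delta=\{\Lambda(a)+L\}\sigma(a)+L|u|(a^\varepsilon+|u|/a).$$

Submultiplicativity of $G_0$ gives $|w\circ e|_a\le\|w\|\Delta$. Next, $w\circ(w_1\circ g(\theta,\cdot))=w_1\circ\beta_w$. This is an average of $\beta_w$ over smaller bandwidths, so $|w_1\circ\beta_w|_a\le B(w,a)$. Hence

$$|w\circ y_t+cu|_a\le B(w,a)+\|w\|\Delta.$$

For $t=t_0$ this implies (4.4), because $|u|\le1/n\le\sigma(a)$, $c\le L$ and $\|w\|\ge1$. Lemma 4.1 with $\phi=y_t$ and $\mu=-cu$ gives (4.5). ∎

**Proof of Theorem 2.2.** Put $\rho=(an^{-1/5})^{1/2}$. Then $n^{1/5}\rho\to\infty$ and $\rho/a=(na^5)^{-1/10}\to0$. With probability tending to one, $t_0$ belongs to the search set and $|\hat\theta_n-\theta|\le2\rho\le a$.

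On this event take $w$ as in (2.6). By (4.4),

$$Q(\hat\theta_n)\le Q(t_0)\le CN_n\{1+\Lambda(a)\}.$$

After enlarging $C$, there is a weight $v$ for which both $\|v\|$ and $|v\circ y_{\hat\theta_n}|_a/\sigma(a)$ obey this bound. Apply (4.5) at $t=\hat\theta_n$, noting that $\Lambda(a)=O_P(1)$ by (4.2). The first two terms are $O_P(N_n^2\sigma(a))$. The last is $o_P(1)|u|$ by the assumption on $N_n$, and is absorbed on the left. All these bounds are uniform in $f$. ∎

**Proof of Theorem 2.3.** The set $\mathcal A$ has $O(\log n)$ elements. By Lemma 4.2, the event

$$|\tilde\theta_n-\theta|\le\tfrac12Mn^{-1/5},\qquad\max_{b\in\mathcal A}\Lambda(b)\le C\ell^{1/2}$$

has probability tending to one uniformly in $f$. Work on this event, with $n$ large, and let $w$ be any weight with $\|w\|\le M^{1/2}$.

Let $a^\circ$ be the largest $b\in\mathcal A$ with $B(w,b)\le\tau\sigma(b)/2$. To see that it exists, note that $|g(\theta,h)|\le Lh/2$ gives $B(w,b)\le L\|w\|b$. At the least element of $\mathcal A$ this yields

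$$B(w,b)/\{\tau\sigma(b)\}\le CM^7\ell^{-1/2}\to0.$$

For $b\in\mathcal A$ with $b\le a^\circ$, monotonicity of $B$ and $\sigma$ gives

$$R(w,b)\le\tau\sigma(b)/2+CM^{1/2}\ell^{1/2}\sigma(b)<\tau\sigma(b).$$

By (4.4), the pair $(t_0,a^\circ)$ is accepted. The selected pair therefore has bandwidth at least $a^\circ$, and its weight $v$ satisfies (2.7) at $b=a^\circ$.

Apply (4.5) with $t=\theta_n^*$ and $a=a^\circ$. Here $|u|\le2Mn^{-1/5}\le2a^\circ/M^2$. The coefficient of $|u|$ in the last term is at most $LM^{3/2}(e^{-\varepsilon M}+2M^{-2})$, which tends to zero. Consequently

$$|\theta_n^*-\theta|\le CM\tau\sigma(a^\circ).$$

Finally let $0<a\le e^{-M}$. If $a<2a^\circ$, then $\sigma(a^\circ)\le2^{3/2}\sigma(a)$. Otherwise $2a^\circ\in\mathcal A$, and $B(w,a)\ge B(w,2a^\circ)>\tau\sigma(2a^\circ)/2$. In both cases $\tau\sigma(a^\circ)\le C\{B(w,a)+\tau\sigma(a)\}$. Neither the event nor the required size of $n$ depends on $w$ or $a$, so the infimum may be taken. ∎

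## 5. Proofs for Section 3

Fix an infinitely differentiable even density $f_0$ of bounded support, nonincreasing in $|x|$, which is positive and has $f_0''=-1$ on an interval $[-2r,2r]$. All perturbations below are supported in this interval. They are kept so small, with their first two derivatives, that the perturbed function stays bounded away from zero there and has second derivative in $[-\frac32,-\frac12]$. After normalization it satisfies (2.1) and (2.2) with a fixed constant, and its mode is its only critical point in the interval.

The usual two-point bound will be used. If the $\chi^2$ divergence between two densities is at most $1/(2n)$, the laws of the samples are within $\frac12$ in total variation. Under one of them, any estimator then misses the mode by at least half the distance between the two modes, with probability at least $\frac14$.

**Proof of Theorem 3.1.** Write $a=a_n$, and let $f\in\mathcal F(L,\varepsilon)$. Let $\mathcal G$ be the set of finite sums

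$$g_1(u)=\sum_jc_j\,g(\theta,r_ju),\qquad0<r_j\le1,\quad\sum_j|c_j|\le1.$$

In the Hilbert space $L^2((0,1),s^2ds)$, let $\mathcal C$ be the closure of $\{g_1(2a\,\cdot):g_1\in\mathcal G\}$. It is convex and symmetric. Fix a large $A$, put $\delta=A\sigma(2a)$, and let $d$ be the distance from the constant function $\delta$ to $\mathcal C$. Note that $\delta=o(a)$.

Suppose first that $d<\sigma(2a)$. Then some $g_1\in\mathcal G$ satisfies

$$\int_0^{2a}u^2\{\delta-g_1(u)\}^2\,du<1/n.\tag{5.1}$$

Let $\xi$ be a smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put

$$q(u)=\kappa\,\xi(u/a)\,u\{\delta-g_1(|u|)\},\qquad f_1(x)=f_0(x)+q(x-\kappa\delta).$$

The function $ug_1(|u|)$ vanishes at zero with its derivative, and that derivative has Lipschitz constant $L$. Hence $|q''|\le C\kappa L$ for large $n$. Since $q$ is odd, $f_1$ is a density when $\kappa$ is small, and

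$$f_1(\kappa\delta+u)=f_1(\kappa\delta)-u^2/2-\kappa ug_1(|u|),\qquad|u|\le a.$$

Its mode is $\kappa\delta$. The term $q$ cancels in (2.3), so $f_0$ and $f_1$ belong to $\mathcal F(L_0,1)$ for a constant $L_0$ depending only on $f_0$.

For $h\le a$, the bias of a weight $w$ at $f_1$ is $-\kappa\sum c_j\beta_w(r_jh)$, where $\beta_w$ is its bias at $f$. At $f_0$ the bias is zero. Thus $f_0,f_1\in\mathcal M_n$. By (5.1) their $\chi^2$ divergence is at most $C\kappa^2/n$. Choose $\kappa$ small, depending on $L$ but not on $A$. Every estimator then errs by at least $\kappa A\sigma(2a)/2$ with probability at least $\frac14$ at one of the two densities. By hypothesis, $A$ can be fixed so that this is impossible for all large $n$.

Therefore $d\ge\sigma(2a)$. Let $\pi$ be the projection of $\delta$ on $\mathcal C$, and let $e=(\delta-\pi)/d$, a unit vector. For all $\phi\in\mathcal C$,

$$|\langle e,\phi\rangle|\le\langle e,\pi\rangle=\delta\langle e,1\rangle-d.$$

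In particular $\langle e,1\rangle\ge1/A$. The function $w(s)=s^2e(s)/\langle e,1\rangle$ on $(0,1)$ thus satisfies

$$\int w=1,\qquad\int w^2s^{-2}\,ds\le A^2,\qquad\sup_{h\le2a}|\beta_w(h)|\le\delta.$$

Delete the part of $w$ on $(0,1/n)$, whose $L^1$ norm is at most $An^{-3/2}$, and renormalize. The result is a weight $w_n$ with $B(w_n,a)=O(\sigma(a))$. By the Schwarz inequality,

$$\|w_n\|\le2A\Big\{\int_{1/n}^1\frac{1-\log s}{s}\,ds\Big\}^{1/2}=O(\log n).$$

So (2.6) holds with $N_n=O(\log n)$ at $f$, and hence throughout $\mathcal M_n$. Theorem 2.2 completes the proof. ∎

**Proof of Theorem 3.2.** Put $\gamma(p)=p/(2p+3)$. Let $1<p<2$, and let $f\in\mathcal F$ have $f''$ Hölder continuous of order $p-1$. Then $\beta_{K_2}(a)=O(a^p)$, and Proposition 2.1 gives the stated rate for $\theta_n$ with $\gamma=\gamma(p)$. Suppose that $T_n-\theta=o_P((\ell/n)^{\gamma(p)})$ for every such $p$ and $f$. It suffices to reach a contradiction.

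Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $\psi(x)=x$ on $[-\frac12,\frac12]$. Begin with $f_0$ and $J_0=[\frac54,\frac74]$. Suppose that a smooth density $f_k$, with $f_k''=-1$ near its mode $t_k$, and a nondegenerate closed interval $J_k\subset J_0$ have been chosen. For large $n$ and $p\in J_k$ put

$$u(p)=(\kappa\ell/n)^{1/(2p+3)},\qquad q_p(x)=u(p)^{p+1}\psi\Big(\frac{x-t_k}{u(p)}\Big).$$

The density $f_k+q_p$ has mode $t_k+(\kappa\ell/n)^{\gamma(p)}$, and second derivative $-1$ near that point. Choose $\kappa$, independently of $k$, so that $n\int q_p^2/f_k\le\ell/4$.

Take $m=\lceil(\log n)^{1/2}\rceil$ equally spaced points spanning $J_k$. For large $n$ their scales $u(p)$ differ by factors of at least $\log n$. For distinct points, therefore,

$$n\Big|\int q_pq_{p'}/f_k\Big|\le C\ell(\log n)^{-1/2}\to0.$$

The $\chi^2$ divergence of the uniform mixture of the $m$ sample laws from the sample law under $f_k$ is

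$$m^{-2}\sum_{p,p'}\Big(1+\int q_pq_{p'}/f_k\Big)^n-1\le m^{-1}(\log n)^{1/4}+o(1)\to0.$$

Since $f_k$ is smooth, the event $|T_n-t_k|\le(\ell/n)^{\gamma(15/8)}$ has probability tending to one under $f_k$, and hence under the mixture. For a large $n=n_k$, one of the points, say $p_k$, thus gives a density $f_{k+1}=f_k+q_{p_k}$ under which

$$P\big\{|T_n-t_{k+1}|\ge\tfrac12(\kappa\ell/n)^{\gamma(p_k)}\big\}\ge\tfrac34.\tag{5.2}$$

Let $J_{k+1}\subset J_k$ be a nondegenerate closed interval containing $p_k$, of length at most $1/\log n_k$.

Let $n_k$ grow so fast that the scales $u_k=u(p_k)$ at least halve at each stage. Require also that all later stages together move the mode by less than $1/n_k$, and the law of $n_k$ observations by less than $\frac14$. Let $f=\lim f_k$ and $p\in\bigcap J_k$. Since $|p-p_k|\le1/\log n_k$,

$$|f''(x)-f''(x')|\le C|x-x'|^{p-1}+C\sum_ku_k^{p-1}\min(1,|x-x'|/u_k)\le C|x-x'|^{p-1}.$$

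Thus $f\in\mathcal F$, and the supposition applies to $f$ and $p$. But by (5.2), along $n=n_k$ the error of $T_n$ exceeds a fixed multiple of $(\ell/n)^{\gamma(p)}$ with probability at least $\frac12$. This is the contradiction. ∎

**Proof of Theorem 3.3.** Choose $p>1$ and $0<\varepsilon<1$ with

$$\frac p{2p+3}>\frac12-\eta,\qquad\frac{1+\varepsilon}{5+2\varepsilon}<\frac15+\eta.$$

For $0\le\lambda\le\frac14$ and a function $\Psi$ on $[0,\infty)$, let $H[\lambda,\Psi](z)$ equal $(1-\lambda)\Psi(z)$ for $z\ge0$ and $\lambda\Psi(-z)$ for $z<0$. Such a function satisfies

$$\lambda H'(v)+(1-\lambda)H'(-v)=0,\qquad v>0.\tag{5.3}$$

Unnormalized densities $F_k$ will be constructed which on $[-r,r]$ have the form

$$F_k(x)=\text{const}-\tfrac12(x-t_k)^2+\sum_{j=1}^kH_j(x-t_j),\qquad H_j=H[\lambda_j,\Psi_j].\tag{5.4}$$

Here $\Psi_j$ vanishes on $[0,u_j/2]$ and $|t_k-t_j|<u_j/4$, so that $t_k$ is the mode. Start from $F_0=f_0$, $t_0=\lambda_0=0$ and a small $u_0$.

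Let $\xi$ now be smooth, zero on $[0,\frac12]$ and one on $[1,\infty)$. Given $F_k$, take a small $u=u_{k+1}\le u_k/8$ and put

$$m=u^{1+\varepsilon},\qquad\lambda^+=\lambda_k+u_k^p,\qquad d=mu_k^p,\qquad b=\frac{md}{1-2\lambda^+},$$

$$\Psi(v)=mv\,\xi(v/u),\qquad\Psi^+(v)=(mv+b)\,\xi(v/u).$$

There are two candidates for $F_{k+1}$. The first adds to $F_k$ the function $H[\lambda_k,\Psi](x-t_k)$, multiplied by a fixed smooth cutoff equal to one on $[-r,r]$ and supported in $[-2r,2r]$. It has the form (5.4), with $t_{k+1}=t_k$ and $\lambda_{k+1}=\lambda_k$.

For the second, consider

$$D(z)=-\tfrac12(z-d)^2+H[\lambda^+,\Psi^+](z-d)+\tfrac12z^2-H[\lambda_k,\Psi](z).$$

For $|z|\ge2u$, direct calculation gives

$$D(z)=\{d-m(\lambda^+-\lambda_k)\}z+\{b(1-2\lambda^+)-md\}1\{z>0\}+D_0=D_0,$$

where $D_0=\lambda^+(md+b)-d^2/2$. Thus $D-D_0$ is supported in $[-2u,2u]$, and it is $O(mu)$. Add $D(x-t_k)-D_0$ to the first candidate. The result again has the form (5.4), now with $t_{k+1}=t_k+d$ and $\lambda_{k+1}=\lambda^+$. The restrictions on $t_k$ and $\lambda_k$ are preserved because $u_0$ is small and the scales decrease geometrically.

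After normalization, the candidates have $\chi^2$ divergence at most $Cm^2u^3=Cu^{5+2\varepsilon}$. Let $n_k=\lfloor u^{-5-2\varepsilon}/(2C)\rfloor$, and choose as $F_{k+1}$ a candidate at which $T_{n_k}$ errs by at least $d/2$ with probability at least $\frac14$. By the choice of $\varepsilon$, $u$ may be taken so small that $d\ge kn_k^{-1/5-\eta}$. Take all later scales so small that together they move the mode by less than $d/4$, and the law of $n_k$ observations by less than $\frac18$.

Let $F,\theta,\lambda$ be the limits of $F_k,t_k,\lambda_k$, and let $f=F/\int F$. Since $H_j''=O(u_j^\varepsilon)$ and $H_j'''=O(u_j^{\varepsilon-1})$, the summation used in the preceding proof shows that $f''$ is Hölder continuous of order $\varepsilon$. Hence $f\in\mathcal F$. By construction, $T_n-\theta$ is not $O_P(n^{-1/5-\eta})$.

It remains to find the kernel. The construction gives $|\lambda-\lambda_j|+|\theta-t_j|\le Cu_j^p$. By (5.3), the contribution of $H_j$ to

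$$S(v)=\lambda F'(\theta+v)+(1-\lambda)F'(\theta-v)$$

is $O(u_j^p)$, uniformly in small $v$. It vanishes for $v\le u_j/4$. Summing over $j$ gives $S(v)=(1-2\lambda)v+O(v^p)$.

Let $K_0$ be Lipschitz and supported in $[0,1]$, with $\int K_0=1$ and $\int xK_0=0$. For $K(x)=\lambda K_0(-x)+(1-\lambda)K_0(x)$,

$$\beta_K(a)=\Big(\int F\Big)^{-1}\int_0^1K_0(x)S(ax)\,dx=O(a^p).$$

With $a_n=n^{-1/(2p+3)}$, Proposition 2.1 gives $\theta_n-\theta=O_P(n^{-p/(2p+3)})$. ∎

## 6. Measurability of the estimators

The estimator $\tilde\theta_n$ is one of the points $X_i-n^{-1/5}$, selected by finitely many comparisons, and is therefore measurable. Since $|y_t|\le3n/2$, the quantity $|v\circ y_t|_a$ is continuous in $v$ for the norm $\|\cdot\|$. The weights form a separable set in this norm. The infimum in (2.5) and the strict inequalities in (2.7) may therefore be restricted to a fixed countable set of weights. For each weight, $v\circ y_t$ is continuous in the bandwidth, because dilation is continuous in $L^1$. The supremum defining $|\cdot|_a$ may thus be taken over rational $s$. Finally, $t$ ranges over a countable grid, so $\hat\theta_n$ and $\theta_n^*$ are measurable.
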